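# Weak Dependence in Noisy Convolutional Sparse Coding Holds for Signals and Can Fail for Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed solvers for convolutional sparse coding split the data on the premise that distant parts of the solution hardly interact. We study this premise for exact minimizers, when the input is a bounded signal plus Gaussian white noise. In dimension one it holds for every dictionary: with high probability, cores whose segments have a logarithmic overlap find the exact solution without communicating. The constant in the overlap can be exponential in a power of the number of channels, and this is unavoidable. In dimension two the premise fails for a fixed dictionary of $2\times2$ patterns. At a large but constant signal amplitude, the minimizer evaluates arbitrary Boolean circuits despite the noise, and locating it is P-hard. In dimension three and above, for another fixed dictionary and weak noise, even the reconstruction feels data at distance $L$ with strength $1/L$. This is the slowest possible decay for codes of bounded mean square.

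## 1 Introduction

Convolutional sparse coding explains a recording by a few shifted copies of short patterns. To handle long recordings, Moreau, Oudre and Vayatis ([1]) assign one time segment to each core. Their algorithm, DICOD, is motivated by a weak dependence between the solutions on different segments. Their analysis, however, concerns single coordinate updates. It does not say how far the influence of a sample reaches once all the updates have been made. The extension to images was raised in [2] and implemented in [3].

Existing local guarantees require a well-conditioned problem, through small mutual coherence ([4]) or uniform second-order and constraint qualification conditions ([5]). Dictionaries of shifted patterns are often very coherent and overcomplete. Without such assumptions, linear programming is P-hard ([6]) and the Lasso path can be exponentially long ([7]). The latter pathology disappears when every entry of the design matrix is perturbed ([8]), but that destroys the convolutional structure. In applications the dictionary is fixed and only the signal is noisy.

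We ask whether this noise is enough to make the solution local for every dictionary. The answer is yes exactly in dimension one.

- **Signals (Theorem 1).** For every dictionary and every $\lambda>0$, the solution on a segment is determined exactly by the data within distance $L$, except with probability exponentially small in $L$.
- **Images (Theorem 2).** For one fixed dictionary and a large constant signal amplitude, two pixels can switch a coefficient on or off at any distance, with probability $0.99$. The same coefficient can hold the output of any Boolean circuit.
- **Volumes (Theorem 3).** For another fixed dictionary and weak noise, the reconstructed signal has long-range dependence too.

The proofs borrow from several areas. Theorem 1 adapts the energy method for dead cores of elliptic equations ([9]). Theorem 2 combines a deformed cube ([10]) with concatenated majority voting, which goes back to [11, 12, 13, 14]. Theorem 3 uses level sets as in total variation denoising ([15]), and the Peierls argument for the random field Ising model ([16, 17]).

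## 2 Convolutional Sparse Coding on Overlapping Segments

### 2.1 Convolutional sparse coding and optimality conditions

A signal $x$ has $P$ channels on a box $\Omega\subset\mathbb Z^d$. A *sample* is a pair made of a position and a channel. The dictionary has $K$ patterns supported in $[0,S)^d$, each of Euclidean norm at most one. An *atom* $D_i$ is a shifted pattern whose non-zero entries lie in $\Omega$, and its position is the shift. Writing $Dz=\sum_i z_iD_i$, the problem is

$$\min_z\ \tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1. \tag{1}$$

A code $z$ with residual $r=x-Dz$ is optimal if and only if, for all $i$,

$$|\langle D_i,r\rangle|\le\lambda\qquad\text{and}\qquad z_i\langle D_i,r\rangle=\lambda|z_i|. \tag{2}$$

The optimal residual is unique: it is the projection of $x$ on the polyhedron defined by the inequalities in (2). We denote by $z^*$ the minimizer of least Euclidean norm. Throughout, $g$ has independent standard Gaussian entries.

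### 2.2 Coding without communication

Let $d=1$, and split the $T$ time steps into segments $\mathcal C_1,\dots,\mathcal C_M$.

**Algorithm 1** Sparse coding on overlapping segments

> **Require:** the dictionary, $x$, $\lambda$ and an overlap $L$
> **for all** cores $m=1,\dots,M$ in parallel **do**
>  Keep the atoms positioned within distance $L$ of $\mathcal C_m$
>  Compute the least-norm minimizer of (1) over these atoms
>  Output its coefficients positioned in $\mathcal C_m$
> **end for**

Each core reads only the samples within distance $L+S$ of its segment.

## 3 Properties of the Solution

### 3.1 Exact Locality for Signals

**Theorem 1.** *Assume the following.*

**H 1.** *The dimension is $d=1$.*

**H 2.** *$x=\mu+\sigma g$, where $\sigma>0$ and $\mu$ is deterministic with $\|\mu\|_\infty\le a$.*

*Then, for every dictionary and every $\lambda>0$, Algorithm 1 returns exactly $z^*$ with probability at least $1-5Me^{-L/\xi}$. The length $\xi$ does not depend on $T$, $K$ or the patterns, and $\log\xi$ is bounded by a polynomial in $PS$, $a/\sigma$ and $\sigma/\lambda$.*

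The proof is in Appendix A. **H 2** does not require $\mu$ to be sparse or related to the dictionary.

For a failure probability $\delta$, the overlap $L=\lceil\xi\log(5T/\delta)\rceil$ suffices. With segments of length $L$, each core solves convex quadratic programs in $O(KL)$ variables, which takes polynomial time on rational data ([18]). The proof remains valid if $x$ is rounded toward zero. Hence, for fixed model parameters and $b$-bit data, $z^*$ is found in parallel time $\mathrm{poly}(b,\log(T/\delta))$, with work nearly linear in $T$.

### 3.2 Long-Range Dependence and Parallel Complexity for Images

**Theorem 2.** *Let $d=2$. There are a constant $a_0$ and a dictionary of $104$ non-negative $2\times2$ patterns on $8$ channels with the following property. Let $\lambda,\sigma>0$ and $a\ge a_0(\lambda+\sigma)$. Let $f$ be a Boolean circuit with $n$ gates and one free input bit, its other inputs being constants. Then there are*

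- *a box with $\mathrm{poly}(n)$ pixels,*
- *two images $\mu^0,\mu^1$ with entries $\pm a$, which differ only at two pixels of the first row,*
- *an atom $i$ supported in the last two rows,*

*such that for each $s\in\{0,1\}$, with probability at least $0.99$, every minimizer of (1) for $x=\mu^s+\sigma g$ satisfies*

$$z_i\ge a/3\ \text{ if } f(s)=1,\qquad z_i=0\ \text{ if } f(s)=0. \tag{3}$$

*These objects are computable from $f$ in NC. For $f(s)=s$ and any $T\ge2$, the box can be chosen with at least $T$ rows and $O(\log^6T)$ columns.*

The proof is in Appendix B. The ratio $a/\sigma$ stays constant as the image grows, so the noise overwhelms the signal at a positive fraction of the pixels. The theorem has three consequences.

**No overlap suffices for images.** Take $f(s)=s$. An estimate of $z_i$ that does not read the first row has the same law for $s=0$ and $s=1$. For one of the two images, with probability at least $0.49$, it therefore misses the coefficient of every minimizer by at least $a/6$. The same holds for $d>2$, using uncoupled slices.

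**Unrestricted communication does not give a fast algorithm.** Fix rational $\lambda,\sigma,a$ as in the theorem. Consider an algorithm running in polylogarithmic time on polynomially many processors. Suppose that, for every $\mu$ with entries $\pm a$, it maps $\mu+\sigma g$ to a code within $a/7$ of a minimizer in sup norm, with probability $0.9$. The noise can be sampled in parallel to polynomially many bits, so (3) lets this algorithm decide the circuit value problem. That problem is P-complete ([19]). All of P would thus lie in randomized NC with two-sided error.

**The length $\xi$ in Theorem 1 cannot be polynomial.** A strip with $O(\log^6T)$ columns is a time signal with $S=2$ and $P=O(\log^6T)$ channels. So at fixed $a,\sigma,\lambda$, an overlap of $\exp(cP^{1/6})$ can be necessary, even to approximate one coefficient within a constant.

Theorem 2 concerns the position of the minimizer for a specially designed dictionary. It relies on competing codes with very close costs. It does not prevent fast approximation of the optimal cost, and it does not contradict the convergence results of [1, 2, 3].

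### 3.3 Dependence of the Reconstruction

The reconstruction $Dz$ is more stable than the code. Let $Q_L=[-L,L]^d$, with $L\ge1$ an integer.

**Theorem 3.** *(a) For any dimension and dictionary, let $z,z'$ be minimizers for two signals that agree on $Q_{2L}$. Then*

$$\|Dz-Dz'\|_{\ell^2(Q_L)}\le\frac{2S\sqrt{KS^d}}{L}\Big(\sum_{i:\ D_i\text{ meets }Q_{2L}}(z_i-z_i')^2\Big)^{1/2}. \tag{4}$$

*(b) Let $d\ge3$ and $\lambda=1/2$. There are a dictionary with $S=2$, $P=2d+1$, $K=4d+1$, and constants $c_0,\sigma_0>0$ with the following property. For every $L$ there are signals $\mu^\pm$ on $\Omega=Q_{2L+1}$, bounded by $d$ and equal on $Q_{2L}$. For $0<\sigma\le\sigma_0$ and each position in $Q_{2L}$, the reconstructions of $\mu^++\sigma g$ and $\mu^-+\sigma g$ differ there by at least $c_0/L$ with probability $0.9$. The coefficients of the minimizers have second moments bounded uniformly in $L$.*

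The proof is in Appendix C. For codes of bounded mean square, (4) gives a root mean square error $O(1/L)$. By (b), noise does not improve this rate when $d\ge3$. We leave open whether the reconstruction is exponentially local for every dictionary when $d=2$.

## A Proof of Theorem 1

Rescale so that $\lambda=1$. Partition $\mathbb Z$ into *cells* of $S$ consecutive times, and assign each atom to the cell of its position. An atom meets only its own cell and the next one. Let $Y_c$ be the sum of the squares of $x$ over cell $c$, with $x=0$ outside $\Omega$. Put $c_1=1/2000$, and call $c$ a *cut* if

$$X_j:=\sum_{|c'-c|\le j}Y_{c'}\le c_1(1+j)^2\quad\text{for all }j\ge0.$$

**Lemma 1.** *If $c$ is a cut, every minimizer of (1), over any subfamily of the atoms, vanishes on the atoms of $c$.*

*Proof.* Let $e_j=\sum|z_i|+\frac12\sum r_y^2$, where the sums run over the atoms and samples within $j$ cells of $c$. For $j\ge1$, let $\tilde z$ be the restriction of $z$ to the atoms within $j+1$ cells. By (2), $\|\tilde z\|_1=\langle D\tilde z,r\rangle$. We split this inner product according to the distance to $c$.

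Within distance $j$ we have $D\tilde z=x-r$, and $(x_y-r_y)r_y\le(x_y^2-r_y^2)/2$. Beyond distance $j+2$ we have $D\tilde z=0$.

At distances $j+1$ and $j+2$, only atoms at distances $j$ and $j+1$ contribute to $D\tilde z$. With $\Delta=e_{j+2}-e_{j-1}$, the norm of $D\tilde z$ on these samples is at most $\Delta$, and that of $r$ is at most $\sqrt{2\Delta}$.

It follows that $e_{j-1}\le e_j\le X_j/2+\sqrt2\,\Delta^{3/2}$. Taking $j=3k+2$ and $f_k=e_{3k+1}$ gives

$$f_k\le\tfrac92c_1(k+1)^2+\sqrt2\,(f_{k+1}-f_k)^{3/2}. \tag{5}$$

Suppose that $z_i\ne0$ for an atom of $c$. Then $|\langle D_i,r\rangle|=1$, so $f_0\ge1/2$. We show by induction that $f_k\ge(k+1)^2/216$. If this holds for $k$, the first term on the right of (5) is at most $f_k/2$. Hence

$$f_{k+1}-f_k\ge\tfrac12f_k^{2/3}\ge\frac{k+1}{72}\ge\frac{2k+3}{216},$$

which completes the induction. But $(f_k)$ is bounded, because the problem is finite. This is a contradiction. ∎

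**Lemma 2.** *There is $\rho\in(0,1/48]$ such that any $\ell$ consecutive cells contain a cut with probability at least $1-2e^{-\rho\ell}$. Moreover, $\log(1/\rho)$ is bounded by a polynomial in $PS$, $a/\sigma$ and $\sigma$.*

*Proof.* Set

$$\theta=\frac1{4\sigma^2},\qquad \Gamma=2\big(\sqrt2\,e^{a^2/2\sigma^2}\big)^{PS},\qquad J=\Big\lceil\frac{8(1+\log\Gamma)}{\theta c_1}\Big\rceil,\qquad \eta=\frac{c_1}{4J+2}.$$

The $Y_c$ are independent, and $\mathbb Ee^{\theta Y_c}\le\Gamma/2$. With $b=\min(\sigma,\sqrt{\eta/(PS)})$, requiring every sample of a cell to lie in $[-b,b]$ gives

$$\mathbb P(Y_c\le\eta)\ge q:=\Big(\frac b{2\sigma}\,e^{-(a+\sigma)^2/2\sigma^2}\Big)^{PS},\qquad q\le\tfrac12.$$

Write $Y_c$ as its quantile function evaluated at a uniform variable $U_c$. Call $c$ *marked* if $U_c\le q$, which implies $Y_c\le\eta$. For each marked cell, replace $U_c$ by an independent uniform variable on $(q,1)$, and call the resulting variables $Y'_c$. They are independent of each other and of the marks. They satisfy $Y'_c\ge Y_c$ and $\mathbb Ee^{\theta Y_c'}\le\Gamma$.

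Call $c$ *calm* if

$$Z_c:=\sum_{|c'-c|>J}\frac{Y'_{c'}}{(1+|c'-c|)^2}\le\frac{c_1}2.$$

A calm cell is a cut as soon as all the cells within distance $J$ of it are marked.

The sum of the $Z_c$ over our $\ell$ cells has the form $\sum w_{c'}Y'_{c'}$, with $0\le w_{c'}\le2/J$ and $\sum w_{c'}\le2\ell/J$. Jensen's inequality gives $\mathbb E\exp(\frac{\theta J}2\sum Z_c)\le\Gamma^\ell$. So the probability that fewer than $\ell/2$ cells are calm is at most $\Gamma^\ell e^{-\theta Jc_1\ell/8}\le e^{-\ell}$.

Otherwise, at least $\ell/(4J+2)$ calm cells lie in one residue class modulo $2J+1$. Given $Y'$, their neighborhoods are entirely marked independently, each with probability $q^{2J+1}$. The lemma follows with $\rho=q^{2J+1}/(4J+2)$. ∎

*Proof of Theorem 1.* Each margin of a segment contains at least $L/S-2$ whole cells. With $\xi=S/\rho$, all $2M$ margins contain a cut except with probability $4Me^{2\rho}e^{-L/\xi}\le5Me^{-L/\xi}$.

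By Lemma 1, the minimizers of the global problem and those of core $m$ vanish on the two cuts surrounding $\mathcal C_m$. Atoms on opposite sides of a cut have disjoint supports. So both solution sets are products of a left, a middle and a right factor. The middle factors solve the same problem, and thus have the same least-norm element.

Finally, rounding $x$ toward zero decreases every $Y_c$, so it preserves the cuts. ∎

## B Proof of Theorem 2

### B.1 Arrays of unreliable gates

A *NOR array* is a rectangle of sites $(t,j)$, where $t$ is the row. Each site has a *type*, which is either the symbol $\bot$ or a set $p\subset\{-1,0,1\}$. A site of type $p$ reads the sites $(t-1,j+\delta)$ for $\delta\in p$, which must exist.

Given a set of faulty sites, values in $\{0,1,?\}$ are assigned row by row.

- A faulty site has value $?$.
- Otherwise, a site of type $\bot$ has value $0$.
- Otherwise, a site of type $p$ has value $0$ if it reads a $1$, value $1$ if it reads only $0$'s, and value $?$ in the remaining cases.

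In particular, type $\emptyset$ is the constant $1$. A value other than $?$ always equals the value obtained without faults. A random fault set is *$\pi$-sparse* if it contains any given set $U$ with probability at most $\pi^{|U|}$.

### B.2 The minimizer runs the array

Rescale so that $\lambda=1$, and take $a_0\ge6$. Index the eight channels by the sets $p\subset\{-1,0,1\}$. Draw an arc $u\to v$ from the sample $u=(t-1,j+\delta,q)$ to the sample $v=(t,j,p)$ whenever $\delta\in p$, for every channel $q$. This graph is acyclic, with out-degrees at most $12$ and in-degrees at most $24$.

Let $\varepsilon=1/100$ and let $e_v$ denote the coordinate vectors. The atoms are

$$D_{uv}=\frac{e_v+\varepsilon e_u}{1+\varepsilon}\ \text{ for each arc},\qquad D_v=\frac{e_v}2\ \text{ for each sample}.$$

They are the shifts of $96+8$ patterns. We call $v$ the *head* of these atoms.

An array is encoded by setting $\mu_{(t,j,p)}=a$ if site $(t,j)$ has type $p$, and $\mu_{(t,j,p)}=-a$ otherwise. For the optimal residual $r$, define

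$$h_v=r_v-1,\qquad H(t,j)=\max_p h_{(t,j,p)}.$$

**Lemma 3.** *For $x=\mu+\sigma g$, there is a $\pi$-sparse fault set, with $\pi=3^8e^{-a/8\sigma}$, such that:*

*(i) $H>0$ at the sites of value $1$, and $H<0$ at the sites of value $0$.*

*(ii) Suppose that a non-faulty site reads exactly two sites, with values $b$ and $1-b$, the first not being of type $\bot$. Let $v$ be the sample with $\mu_v=a$ at the reading site, and $u$ the sample with $\mu_u=a$ at the first site read. Then every minimizer has $z_{uv}\ge a/3$ if $b=1$, and $z_{uv}=0$ if $b=0$.*

*Proof.* The inequalities in (2) read $|r_v|\le2$ and $|r_v+\varepsilon r_u|\le1+\varepsilon$. In particular,

$$h_v\le1\qquad\text{and}\qquad h_v\le-\varepsilon h_u\ \text{ for } u\to v. \tag{6}$$

For any minimizer we have $x_v=r_v+m_v+F_v$, where

$$m_v=\frac{z_v}2+\sum_{u\to v}\frac{z_{uv}}{1+\varepsilon},\qquad F_v=\varepsilon\sum_{v\to w}\frac{z_{vw}}{1+\varepsilon}.$$

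*The feedback $F_v$ is small.* If $z_{uv}>0$, then $r_v=1+\varepsilon-\varepsilon r_u>0$. Likewise, $z_{uv}<0$ forces $r_v<0$, and $z_v\ne0$ forces $r_v=2\,\mathrm{sign}(z_v)$. So all the non-zero terms of $m_v$ have the sign of $r_v$. This gives

$$|m_v|\le|x_v|+|F_v|,\qquad |F_v|\le\varepsilon\sum_{v\to w}|m_w|.$$

Let $\kappa(v,w)$ be the sum of $\varepsilon^{\text{length}}$ over the paths from $v$ to $w$, so that $\kappa(v,v)=1$. Iterating the two inequalities gives $|F_v|\le\sum_{w\ne v}\kappa(v,w)|x_w|$. The degree bounds give

$$\sum_{w\ne v}\kappa(v,w)\le\frac{12\varepsilon}{1-12\varepsilon}<\frac14,\qquad\sum_v\kappa(v,w)\le\frac1{1-24\varepsilon}<2.$$

Put $Z_v=\sigma\sum_w\kappa(v,w)|g_w|$. Declare a site faulty if $Z_v\ge a/4$ for one of its eight samples. At all other sites,

$$|r_v+m_v-\mu_v|\le\sigma|g_v|+|F_v|<a/2. \tag{7}$$

*The faults are sparse.* The sum of the $Z_v$ over the samples of a set $U$ of sites equals $\sigma\sum\omega_w|g_w|$, with $0\le\omega_w\le2$ and $\sum\omega_w\le16|U|$. Since $\mathbb Ee^{|g_w|}<3$, Jensen's inequality gives $\mathbb E\exp(\frac12\sum\omega_w|g_w|)\le3^{8|U|}$. If all of $U$ is faulty, then $\sum\omega_w|g_w|\ge a|U|/(4\sigma)$. Markov's inequality bounds the probability of this event by $\pi^{|U|}$.

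*Non-faulty sites act as gates.* Let $v$ be a sample of such a site, and recall that $a\ge6$ and $|r_v|\le2$.

If $\mu_v=-a$, then (7) gives $m_v<0$. Hence $r_v<0$ and $h_v<-1$.

If $\mu_v=a$, then (7) gives $m_v>0$. Some atom with head $v$ therefore has a positive coefficient, and one of the inequalities (6) is an equality.

Since $|\varepsilon h_u|<1$, a non-faulty site of type $p\neq\emptyset$ satisfies

$$H(t,j)=-\varepsilon\max_{\delta\in p}H(t-1,j+\delta).$$

For type $\emptyset$ we get $H=1$, and for type $\bot$ we get $H<-1$. Claim (i) follows by induction on the rows.

*Reading a coefficient.* In (ii), the two sites read are not faulty, so their samples with $\mu=-a$ have $h<-1$. All the coefficients with head $v$ are non-negative.

If $b=1$, then $u$ is the only in-neighbor of $v$ with $h_u\ge0$, and $h_u>0$. So $D_{uv}$ is the only atom with head $v$ that is tight in (6), and $r_v<1$. By (7), $z_{uv}\ge m_v>a/2-1\ge a/3$.

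If $b=0$, then $h_u<0$ while another in-neighbor has $h>0$. So $D_{uv}$ is not tight, and $z_{uv}=0$. ∎

### B.3 Making the array reliable

A site that reads a single site negates it. Two such rows can therefore copy a value, duplicate it, or swap two adjacent values. Any rearrangement with repetitions inside a bounded number of columns thus takes a bounded, even number of rows. We call this *routing*. Each site used for routing carries one copy of one value.

We now consider arrays with two adjacent *input* sites in the first row, of type $\emptyset$ or $\bot$, and two adjacent *output* sites in the last row. Let $\mathrm{Err}(\mathcal A,\pi)$ be the supremum, over inputs and $\pi$-sparse fault sets, of the probability that an output of $\mathcal A$ has value $?$.

**Lemma 4.** *There is a constant $A$ with the following property. Every such array $\mathcal A$ can be transformed, by a local substitution, into an array $\mathcal A'$ computing the same function, with $54$ times as many columns and at most $A$ times as many rows, such that*

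$$\mathrm{Err}(\mathcal A',\pi)\le A\pi+\mathrm{Err}(\mathcal A,A^2\pi^2). \tag{8}$$

*Proof.* We use the formula

$$\mathrm{maj}(b_1,b_2,b_3)=\mathrm{NOR}\big(\mathrm{NOR}(b_1,b_2),\mathrm{NOR}(b_1,b_3),\mathrm{NOR}(b_2,b_3)\big).$$

It returns $b$ whenever two of its arguments equal $b\in\{0,1\}$, even if the occurrences of the third are $?$.

Replace each site of $\mathcal A$ by three *lanes*. Each lane does the following.

1. For each of the three sites above, it computes the majority of the values delivered by the lanes of that site.
2. It applies the original gate to these majorities.
3. It delivers two copies of the result to each of the nine lanes below.

A site thus receives $54$ values and delivers $54$ values, and we give it a block of $54$ columns. Steps 1 and 2 use three rows of gates, with $27$, $9$ and $3$ gates, separated by routing inside the block. In step 3 the results are duplicated inside the block. Then $18$ of them are exchanged with each adjacent block, in two rounds of routing inside disjoint pairs of blocks.

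At the borders, missing arguments can be arbitrary, because the gate in step 2 does not read the corresponding majority. Constants in the first row skip step 1. Unused sites get type $\bot$.

A lane consists of its gates and of all the sites that route their results. Distinct lanes are therefore disjoint.

At the top, an encoder routes each of the two new inputs to the three lanes of the old input, in place of steps 1 and 2. At the bottom, a decoder takes the majority of the lanes of each old output, and routes the two results to adjacent sites.

Choose $A$ to bound the growth in the number of rows, the total size of the three lanes of a site, and the total size of the encoder and decoder. The encoder and decoder are then free of faults except with probability $A\pi$.

Declare a site of $\mathcal A$ faulty if at least two of its lanes contain a fault. A union bound over pairs of faults shows that this set is $A^2\pi^2$-sparse.

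Suppose that the encoder and decoder have no fault. We claim that if a site of $\mathcal A$ has value $b\ne\,?$, then each of its fault-free lanes delivers $b$. This follows by induction on the rows. The sites whose values force $b$ are not faulty, so at least two lanes of each deliver the right value. The corresponding majorities are then correct, and so is the gate. Applying the claim to the outputs proves (8). ∎

### B.4 Conclusion

Represent every wire $b$ of the circuit $f$ by the pair $(b,1-b)$. Negation becomes a swap, and the other gates need only AND and OR. Two rows of a NOR array compute the AND or the OR of adjacent values. Evaluating one gate at a time, with routing in between, gives an array $\mathcal A$ of size $\mathrm{poly}(n)$. It maps $(s,1-s)$ to $(f(s),1-f(s))$.

Choose $a_0$ so that the parameter $\pi$ of Lemma 3 satisfies $A^2\pi\le1/2$ and $(2A+1)\pi\le0.005$. Apply Lemma 4 $k$ times. The successive sparsity parameters are $\pi_l=(A^2\pi)^{2^l}/A^2\le2^{-l}\pi$. By (8), the final array has error at most

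$$A\sum_{l<k}\pi_l+|\mathcal A|\,\pi_k\le2A\pi+|\mathcal A|\,2^{-2^k}.$$

The last term is at most $0.005$ for some $k\ge1$ with $2^k=O(\log|\mathcal A|)$. The size grows by a polylogarithmic factor, and all the substitutions can be carried out in NC.

Append a last row with one site that reads the two outputs. It is faulty with probability at most $\pi$. Lemma 3(ii) now gives (3) with probability at least $0.99$. The bit $s$ affects only the types of the two input sites.

For $f(s)=s$, start from an array with two columns that copies its inputs through an odd number of rows, at least $T$. The final width is $2\cdot54^k=O(\log^6T)$, since $54<2^6$. ∎

## C Proof of Theorem 3

### C.1 The upper bound

Let $\psi$ be a $1/L$-Lipschitz function of the position, for the sup norm, with values in $[0,1]$. Choose it equal to $1$ on $Q_L$ and to $0$ outside $Q_{2L}$. Let $\psi_i$ be its minimum on the support of $D_i$.

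Put $u=z-z'$ and $w=r-r'$. Then $w=-Du$ on $Q_{2L}$, and (2) gives $u_i\langle D_i,w\rangle\ge0$ for all $i$. Hence

$$\|\psi w\|_2^2\le\sum_{i,y}(\psi_i^2-\psi_y^2)\,D_i[y]\,u_iw_y\le\frac{2S}L\sum_y\psi_y|w_y|\sum_i|D_i[y]\,u_i|.$$

Each sample is met by at most $KS^d$ atoms. The Cauchy–Schwarz inequality gives (4).

### C.2 The dictionary and its level sets

Each position $u$ carries a vertex sample, also denoted $u$. For each of the $d$ edges $e$ leaving $u$ in a positive direction, it also carries two samples $p_e$ and $q_e$. An edge whose other end lies outside $\Omega$ is treated as a loop at $u$.

Writing $\mathbf 1_y$ for the coordinate vectors, the atoms are

$$\mathbf 1_u,\qquad\tfrac12(\mathbf 1_{p_e}-\mathbf 1_u),\qquad\tfrac12(\mathbf 1_{q_e}+\mathbf 1_u)\qquad(u\text{ an end of }e).$$

Set $\mu^\pm_{p_e}=\mu^\pm_{q_e}=2$ and $\mu_u^\pm=\pm n_u$, where $n_u$ is the number of neighbors of $u$ outside $\Omega$. The constraints in (2) are

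$$|r_u|\le\tfrac12,\qquad|r_{p_e}-r_u|\le1,\qquad|r_{q_e}+r_u|\le1.$$

The non-zero coefficients of the atoms meeting $p_e$ have the sign of $r_{p_e}$, so they are bounded by $2|x_{p_e}|$. The same holds for $q_e$. The equation $x=r+Dz$ at $u$ then bounds the coefficient of $\mathbf 1_u$. This proves the claim on second moments.

Let $m_e$ and $M_e$ be the minimum and maximum of $r_u$ over the ends of $e$. Then $r_{p_e}$ ranges over $[M_e-1,m_e+1]$, and $r_{q_e}$ over $[-m_e-1,1-M_e]$. After minimizing over these two variables, $\frac12\|x-r\|_2^2$ equals a constant minus

$$\int_{-1/2}^{1/2}\Phi_\tau(\{u:r_u>\tau\})\,d\tau.$$

Here, with $s_u=1$ on $V$ and $s_u=-1$ elsewhere,

$$\Phi_\tau(V)=\tfrac12\sum_u(x_u-\tau)s_u+\sum_{e\subset V}\alpha_e(\tau)+\sum_{e\cap V=\emptyset}\beta_e(\tau),$$

$$\alpha_e(\tau)=(x_{p_e}-1-\tau)_++(-x_{q_e}-1-\tau)_+,\qquad\beta_e(\tau)=(x_{q_e}-1+\tau)_++(-x_{p_e}-1+\tau)_+.$$

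The function $\Phi_\tau$ is supermodular, and the gain from adding a vertex is strictly decreasing in $\tau$. Its maximizers are therefore nested, and they shrink as $\tau$ grows. They form the level sets of a function that maximizes the integral, and by uniqueness this function is $r$. In particular, if a vertex $o$ belongs to a maximizer of $\Phi_\tau$ with $|\tau|<1/2$, then $r_o\ge\tau$.

### C.3 The Peierls argument

We use the coarse-graining bound of Fisher, Fröhlich and Spencer ([16]), in the form used for equation (17) of [17]. Here $\partial\Lambda$ is the edge boundary in $\mathbb Z^d$.

> For $d\ge3$ there is $c>0$ with the following property. Let $(Y_\Lambda)$ be random variables indexed by the finite subsets of $\mathbb Z^d$, with $Y_\emptyset=0$. Suppose that for some $\varsigma\le c$ and all $t>0$,
> $$\mathbb P(|Y_\Lambda-Y_{\Lambda'}|\ge t)\le2\exp\big(-t^2/(8\varsigma^2|\Lambda\triangle\Lambda'|)\big).$$
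> Fix a vertex $o$. With probability at least $1-e^{-c/\varsigma^2}$, we have $|Y_\Lambda|<|\partial\Lambda|$ for every finite connected $\Lambda\ni o$ with connected complement.

Take $x=\mu^++\sigma g$ and $\tau=c_0/L$, and let $\Psi(g)=\max_V\Phi_\tau(V)$. For $\Lambda\subset\Omega$, define $g^\Lambda$ by negating $g_u$ on $\Lambda$, and by exchanging $g_{p_e}$ with $g_{q_e}$ on the edges and loops contained in $\Lambda$. This transformation preserves the law of $g$.

Suppose that a maximizer has $s_o=-1$, and extend it by $s=1$ outside $\Omega$. Let $\Lambda\subset\Omega$ be the connected component of $o$ in $\{s=-1\}$, with its holes filled. Every edge of $\partial\Lambda$ joins a minus vertex inside to a plus vertex outside.

As in [17], flip the signs $s$ in $\Lambda$ and replace $g$ by $g^\Lambda$. The terms of $\Phi_0$ change as follows.

- The vertex noise terms and the terms of the edges inside $\Lambda$ are unchanged.
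- Each edge of $\partial\Lambda$ inside $\Omega$ gains $\alpha_e(0)\ge1+\sigma g_{p_e}$.
- Each edge of $\partial\Lambda$ leaving $\Omega$ gains $1$, through the term $n_u$.

Passing from $\Phi_0$ to $\Phi_\tau$ alters the total gain by at most $C\tau|\Lambda|$, where $C$ denotes constants depending only on $d$. Counting along coordinate lines gives $|\Lambda|\le(4L+3)|\partial\Lambda|$. So, for $c_0$ small enough,

$$Y_\Lambda:=2\Big(\Psi(g^\Lambda)-\Psi(g)-\sigma\sum_{e\in\partial\Lambda,\ e\subset\Omega}g_{p_e}\Big)\ge|\partial\Lambda|. \tag{9}$$

For a general finite set, put $Y_\Lambda=Y_{\Lambda\cap\Omega}$. We check the hypothesis of the quoted bound. The vectors $g^\Lambda$ and $g^{\Lambda'}$ differ by a signed permutation of at most $C|\Lambda\triangle\Lambda'|$ coordinates. The partial derivatives of $\Psi$ are bounded by $C\sigma$. Given the other coordinates, $\Psi(g^\Lambda)-\Psi(g^{\Lambda'})$ is thus centered and $C\sigma|\Lambda\triangle\Lambda'|^{1/2}$-Lipschitz. The two boundary sums differ by at most $2d|\Lambda\triangle\Lambda'|$ independent Gaussian terms. Gaussian concentration gives the hypothesis with $\varsigma=C\sigma$.

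For $\sigma_0$ small, with probability at least $0.95$ no admissible $\Lambda$ satisfies (9), and then $r_o\ge c_0/L$. Negating the vertex samples and exchanging all $p_e$ with $q_e$ is a symmetry of the problem. It shows that $r_o\le-c_0/L$ for $\mu^-+\sigma g$, with the same probability. For $o\in Q_{2L}$ the two signals agree at $o$, so their reconstructions differ there by at least $2c_0/L$, with probability at least $0.9$. ∎
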